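# The value of feedback in seed set expansion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In seed set expansion we know a graph and a few members of a hidden connected community, and we want to collect $m$ more (or all of them, if there are fewer). If at most $c$ edges leave the community and an expert labels each guess before the next is made, $m+c$ guesses suffice. The usual methods, however, output a ranking with no feedback, and experts often answer in batches. We ask what becomes of the guarantee in these settings.

Without feedback, we find the worst-case number of guesses exactly. For $m>c$ it is $2^c(m-c+2)-2$. A single polynomial-time ranking, which depends only on the graph and the seeds, attains the worst-case optimum for all $c$ and $m$ at once.

With $r$ batches and $c$ known, we give an algorithm that makes $m+O\big(rc^3(2^cm)^{1/r}\big)$ guesses on every graph. When $c\ge2$, $m\ge2c$ and $r\le(c+\log_2m)/4-1$, the excess over $m$ is worst-case optimal up to a factor $O(c^3)$, even among randomized algorithms.

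**Keywords:** Seed set expansion, Membership queries, Rounds of adaptivity

## 1. INTRODUCTION

A researcher who knows a few members of a group can use a social network to suggest others, and can ask an expert to check the suggestions. Kloumann and Kleinberg [13] studied this process both empirically and theoretically. Their experiments compare rankings such as personalized PageRank, and they compare batched queries with queries made one at a time. Their theorem on expansion says that if the community is connected and has $c$ outgoing edges, then $m+c$ queries suffice to collect $m$ members.

That theorem needs an answer after every query, so it covers neither rankings nor batches. This leaves two natural questions. What can a ranking guarantee from connectivity and a small cut alone? And how quickly does the guarantee improve as we allow more visits to the expert?

**The present work: Overview of results.** We first give a ranking that is exactly optimal in the worst case. It sends $k$ paths from the seeds to $k$ distinct nodes, spreads their load as evenly as possible, and takes the endpoints as its top $k$. For every $k$, these contain at least $\lfloor k/2^c\rfloor$ non-seed members of each connected community with $c$ outgoing edges, or else all of them. No degree-weighted version of PageRank has this property, even for $c=1$.

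We then consider $r$ batches. An algorithm is uncertain both about the direction in which the community extends and about where it ends. These two uncertainties multiply, and $r$ batches take the $r$th root of their product. Table 1 summarizes the results.

| Feedback | Worst-case number of guesses | Source |
|---|---|---|
| None | $2^c(m-c+2)-2$, for $m>c$ | Theorem 1 |
| $r$ batches | $m+r(2^cm)^{1/r}$, with the second term correct up to a factor $O(c^3)$ | Theorem 2 |
| After every query | $m+c$ | [13] |

Table 1: The cost of collecting $m$ members. The middle row assumes that $c$ is known, $c\ge2$, $m\ge 2c$ and $r\le(c+\log_2m)/4-1$.

## 2. SETUP: COMMUNITIES, ROUNDS, PERFORMANCE

**Communities.** We are given a connected undirected graph $G=(V,E)$ on $n$ nodes and a nonempty seed set $S$. A *community* is a set $C\supseteq S$ that induces a connected subgraph. For $X\subseteq V$, let $\delta(X)$ be the set of edges leaving $X$. The *boundary* $N(X)$ is the set of nodes outside $X$ with a neighbor in $X$. Note that $|N(X)|\le|\delta(X)|$.

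**Rounds.** A query asks whether a node is in $C$. An *$r$-round algorithm* submits at most $r$ batches of queries, and sees the answers to each batch before choosing the next. A one-round algorithm is just a list of guesses.

**Performance.** Given a quota $m\ge1$, an algorithm *succeeds* if it queries at least
$$m^*=\min(m,|C-S|)$$
distinct nodes of $C-S$. Let $Q_r(c,m)$ be the least budget with which, for every $G$ and $S$, some deterministic $r$-round algorithm succeeds on all communities with $|\delta(C)|\le c$.

## 3. RESULTS: RANKING WITHOUT FEEDBACK

### 3.1 A motivating example

Given integers $d_1,\dots,d_m\ge0$, consider the rooted tree of height $m$ in which each node at depth $j-1$ has $d_j+1$ children. Call it the tree of *type* $(d_1,\dots,d_m)$, and let its root be the only seed.

Each root-to-leaf path is a community with $m$ non-seed nodes and $\sum_j d_j$ outgoing edges. A list that succeeds on all these paths must contain every non-root node. Hence $Q_1(c,m)\ge T(c,m)$, where
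$$T(c,m)=\max_{d_1+\dots+d_m\le c}\ \sum_{i=1}^m\prod_{j=1}^i(d_j+1).$$

**LEMMA 1.** *$T(c,m)$ is increasing in $m$ and is at most $2^cm$. If $m>c$, then $T(c,m)=2^c(m-c+2)-2$.*

PROOF. Appending $d_{m+1}=0$ shows monotonicity, and $d+1\le2^d$ gives the upper bound.

We prove the formula by induction on $c$, the case $c=0$ being clear. Sorting the $d_j$ in decreasing order and adding any unused budget to $d_1$ cannot lower the sum. So for $c\ge1$ we may take $d_1=d\ge1$. With $M=m-c+2\ge3$, the best value for a given $d$ is
$$(d+1)\big(1+T(c-d,m-1)\big)=(d+1)2^{c-d}(M+d-1)-(d+1).$$
Raising $d$ by one multiplies the first term by at most $\frac32\cdot\frac12\cdot\frac43=1$. Thus $d=1$ is best, and it gives $2^cM-2$. ∎

We will show that no graph is harder than these trees.

### 3.2 The balanced ranking

Contract $S$ to a single node $s$. This changes neither $C-S$ nor $N(C)$. A *$k$-routing* is a collection of $k$ simple paths, called *routes*, from $s$ to $k$ distinct non-seed endpoints. The *load* $\lambda(v)$ of a node $v\ne s$ is the number of routes containing it. A $k$-routing is *balanced* if it minimizes
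$$\sum_{v\ne s}(n+1)^{\lambda(v)}$$
over all choices of endpoints and routes.

Balanced routings can be chosen so that their endpoint sets are nested. To see this, build a network with source $s$ as follows.

- Split each $v\ne s$ into $v^-$ and $v^+$, joined by $n$ parallel unit-capacity arcs, the $j$th of cost $(n+1)^j-(n+1)^{j-1}$.
- Add free arcs of unlimited capacity from $u^+$ to $v^-$ for all adjacent non-seed nodes $u,v$, and from $s$ to $v^-$ for each neighbor $v$ of $s$.
- Join each $v^+$ to a sink by a free arc of capacity one.

Every directed cycle has positive cost, so an integral minimum-cost flow of value $k$ decomposes into a balanced $k$-routing. Augmenting it by one unit along a cheapest simple residual path gives a minimum-cost flow of value $k+1$ [2, Chapter 9]. That path never leaves the sink, so it keeps all the old endpoints and adds one more.

The *balanced ranking* lists the non-seed nodes in the order in which they become endpoints. It takes fewer than $n$ shortest-path computations on numbers with $O(n\log n)$ bits.

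### 3.3 How far down the list are the members?

We need only a local property of balanced routings.

**LEMMA 2.** *In a balanced routing, let $z\ne s$ be a node that is not an endpoint. Then $\lambda(z)=0$. Moreover, suppose there is a path from $v$ to $z$ whose nodes after $v$ are non-seed nodes of load at most $a$. Then every node that comes after $v$ on a route has load at most $a+1$.*

PROOF. A route through $z$ could be stopped at $z$, lowering the cost. So $\lambda(z)=0$.

Suppose a route visits $v$ and later a node $u$ with $\lambda(u)\ge a+2$. Replace its part after $v$ by the given path, and remove any cycles. The new route avoids $u$, which saves at least $n(n+1)^{a+1}$. At most $n$ nodes gain load, each at a cost of at most $n(n+1)^a$. The total cost falls, a contradiction. ∎

**THEOREM 1.** *For all $c\ge0$ and $m\ge1$, and every community $C$ with $|N(C)|\le c$, the first $T(c,m)$ nodes of the balanced ranking include at least $\min(m,|C-S|)$ members of $C$. This is exactly tight in the worst case: $Q_1(c,m)=T(c,m)$.*

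PROOF. Let $P$ be the first $k$ nodes of the ranking, and fix a balanced routing with these endpoints. Put $\mu=|P\cap C|$. It suffices to prove that
$$C-S\not\subseteq P\quad\Longrightarrow\quad k<T(c,\mu+1).\tag{1}$$
Indeed, for $k=T(c,m)$ this forces $\mu\ge m$ unless all members are listed. If the ranking has fewer than $T(c,m)$ nodes, there is nothing to prove.

Choose a simple path in $C$ from $s$ to a non-seed node $z\notin P$, with all its internal nodes in $P$. Walk backward along it from $v_0=z$. Let $v_1,\dots,v_p$ be the internal nodes whose load exceeds all loads seen earlier in the walk, and let $v_{p+1}=s$. Write $a_i=\lambda(v_i)$ for $i\le p$. Then $0=a_0<a_1<\dots<a_p$ and $p\le\mu$. By Lemma 2, for $1\le i\le p+1$,
$$\text{every node after }v_i\text{ on a route has load at most }a_{i-1}+1.\tag{2}$$

Assign each $u\in N(C)$ to the least $j\in\{1,\dots,p+1\}$ with $\lambda(u)\le a_{j-1}+1$. Such a $j$ exists by (2) with $i=p+1$. Let $d_j$ be the number of nodes assigned to $j$, so that $\sum_j d_j\le c$.

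Now count the routes through $v_i$, for $1\le i\le p$. By (2), none of them ends at $v_{i+1},\dots,v_p$, since those nodes have load at least $a_{i-1}+2$. So at most $\mu-(p-i)$ of them end in $C$. Each of the others visits a node of $N(C)$ after $v_i$, and by (2) that node is assigned to some $j\le i$. Therefore
$$a_i\le\mu-p+i+\sum_{j\le i}d_j(a_{j-1}+1).\tag{3}$$
Counting all $k$ routes in the same way gives
$$k\le\mu+\sum_{j\le p+1}d_j(a_{j-1}+1).\tag{4}$$

Define $t_0=\mu-p+1$ and $t_i=1+(d_i+1)t_{i-1}$. Equivalently,
$$t_i=\mu-p+i+1+\sum_{j\le i}d_jt_{j-1}.$$
Induction using (3) gives $a_i+1\le t_i$ for $0\le i\le p$. Then (4) gives $k\le t_{p+1}-2$.

But $t_{p+1}$ is the number of nodes in the tree of type $(d_{p+1},\dots,d_1,0,\dots,0)$ with $\mu-p$ trailing zeros. This tree has height $\mu+1$, so $t_{p+1}-1\le T(c,\mu+1)$. This proves (1).

Since $|N(C)|\le|\delta(C)|$, we get $Q_1(c,m)\le T(c,m)$. The trees of §3.1 give the reverse inequality. ∎

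### 3.4 Does PageRank have such a guarantee?

It does not. Fix a restart probability $\alpha\in(0,1)$ and any real exponent $x$. Rank nodes by personalized PageRank times $\text{degree}^x$, as in [13].

For even $k$, attach to the seed $s$ a path $w_1,\dots,w_k$ and a hub. Give the hub $k$ further neighbors, joined in pairs by a perfect matching. The community $\{s,w_1,\dots,w_k\}$ has one outgoing edge.

The PageRank of $w_i$ is at most $(1-\alpha)^i$, while that of each matched node is at least $\alpha(1-\alpha)^2/(2k+2)$. All these nodes except $w_k$ have degree two. So the top $k$ contain only $O_\alpha(\log k)$ members. The top $k$ of the balanced ranking contain at least $k/2$.

## 4. RESULTS: A FEW ROUNDS OF INTERACTION

### 4.1 Two kinds of uncertainty

In a binary tree, a batch of about $2^h$ queries can follow a thin community through $h$ branchings. On a long path, the same batch can locate an end of the community $2^h$ times more precisely. This suggests a search among $2^cm$ possibilities, with each round gaining a factor of about $2^h$.

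In a general graph the two tasks cannot be done one after the other, because a finer sample may expose a new branching region. If every such region cost another factor $2^c$, the estimate would fail. We need a record of how much of the cut has already been accounted for, and this record must remain valid when the resolution changes.

### 4.2 Measuring progress

Fix a nonempty set $K$ of known members, a set $R\subseteq V$ in which we seek more, and an integer resolution $L\ge1$. Define
$$f(X)=L|N(X)|+|X\cap R|,\qquad g=\min_{X\supseteq K}f(X).$$
The function $f$ is submodular, because $|X\cup N(X)|$ is a coverage function. Our record of progress will be $g/L$. The next lemma provides sets $B_i$ for raising it and sets $A_i$ for collecting members.

**LEMMA 3.** *There are sets $A_i\subseteq R$ and $B_i\subseteq V-K$, for $i\ge0$, with $|A_i|\le2^ig$ and $|B_i|\le2^ig/L$, such that:*

*(a) Every set $D\supseteq K$, connected or not, that meets each of $B_1,\dots,B_i$ has $f(D)\ge g+iL$.*

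*(b) If a connected set $C\supseteq K$ misses $B_i$, then $C\cap R\subseteq A_i$.*

*(c) If a connected set $C\supseteq K$ meets $B_i$, then $L|N(C)|+|C\cap A_i|\ge g+iL$.*

*In addition:*

*(d) For each integer $0\le q\le g$, some $A\subseteq R$ of size $q$ has $L|N(D)|+|D\cap A|\ge q$ for all $D\supseteq K$.*

*These sets can be computed in time polynomial in $n$, $L$ and $i$.*

PROOF. We grow sets $X_0\subseteq X_1\subseteq\cdots$ whose boundary nodes carry ages. Let $X_0$ be an inclusion-maximal minimizer of $f$ among supersets of $K$, and give its boundary nodes age zero.

To obtain $X_t$, start from $X=X_{t-1}$ and add one to every age. Then repeat the following *absorption* for as long as possible. If there are $v\in N(X)$ and $Z\supseteq X\cup\{v\}$ with $f(Z)-f(X)\le\operatorname{age}(v)$, replace $X$ by $Z$ and give the new boundary nodes age zero. An old boundary node outside $Z$ stays on the boundary and keeps its age.

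For every $t\ge0$ we then have
$$f(Z)-f(X_t)\ge\operatorname{age}_t(v)+1\quad\text{if }v\in N(X_t)\text{ and }Z\supseteq X_t\cup\{v\},\tag{5}$$
$$f(Z)\ge f(X_t)\quad\text{if }Z\supseteq X_t.\tag{6}$$
Here (6) follows from (5) if $Z$ meets $N(X_t)$, and from $N(Z)\supseteq N(X_t)$ otherwise. Set $B_i=N(X_{iL})$. Now fix $i$ and write $\tau=iL$.

*Step 1: the rate of growth.* For integers $x\ge0$ let $\varphi(x)=2^{\lfloor x/L\rfloor}(L+(x\bmod L))$. Then $\varphi(0)=L$, $\varphi(x+1)\ge\varphi(x)+1$, and $\varphi(x+L)=2\varphi(x)$. At time $t\le\tau$, consider
$$\Phi=|X\cap R|+\sum_{v\in N(X)}\varphi\big(\tau-t+\operatorname{age}(v)\big).$$
Advancing time and the ages together leaves $\Phi$ unchanged.

Suppose a node of age $a$ triggers an absorption. Put $x=\tau-t$, $y=|(Z-X)\cap R|$ and $b=|N(Z)|-|N(X)|$, so that $bL+y\le a$. If $j\ge1$ boundary nodes are absorbed, then $j+b$ new ones appear. Each absorbed node contributed at least $\varphi(x)$, so the change in $\Phi$ is at most
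$$y+(b+1)\varphi(x)-\varphi(x+a).$$
If $b\ge0$, then $\varphi(x+a)\ge2^b\varphi(x)+y\ge(b+1)\varphi(x)+y$. If $b<0$, then $\varphi(x+a)\ge\varphi(x)+bL+y\ge(b+1)\varphi(x)+y$, since $\varphi(x)\ge L$.

Thus $\Phi$ never increases. It starts at $|X_0\cap R|+2^iL|N(X_0)|\le2^ig$, and so
$$f(X_\tau)+\sum_{v\in B_i}\operatorname{age}_\tau(v)\le2^ig.\tag{7}$$
In particular, $|B_i|\le2^ig/L$.

*Step 2: the cost of meeting the boundaries.* Fix $D\supseteq K$. Let $a_t$ be the largest age in $D\cap N(X_t)$, or zero if that set is empty. Define
$$\Delta_t=f(D\cup X_t)-f(X_t),\qquad e_t=\Delta_t-a_t.$$
By (5) and (6), $e_t\ge0$. Submodularity and $f(D\cap X_0)\ge g$ give
$$f(D)\ge g+e_0.\tag{8}$$
Submodularity applied to $D\cup X_t$ and $X_{t+1}$, together with (6), gives
$$\Delta_t-\Delta_{t+1}\ge f\big(X_t\cup(D\cap X_{t+1})\big)-f(X_t)\ge0.\tag{9}$$
We claim the following.

1. If $D$ meets $N(X_t)$, then $e_{t+1}\le e_t-1$.
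2. If $D$ misses $N(X_t)$, then $e_{t+1}\le e_t$. If it also meets $N(X_{t+1})$, then $e_{t+1}\le e_t-L$.

For claim 1, take an oldest node of $D\cap N(X_t)$. If it stays on the boundary, then $a_{t+1}\ge a_t+1$, and (9) suffices. If it is absorbed, then (5) and (9) give $e_{t+1}\le\Delta_{t+1}\le\Delta_t-a_t-1$.

For claim 2, we have $e_t=\Delta_t\ge\Delta_{t+1}\ge e_{t+1}$. Also, directly from the definition of $f$,
$$\Delta_t=L\,\big|N(D)-(X_t\cup N(X_t))\big|+\big|(D-X_t)\cap R\big|-L\,\big|D\cap N(X_t)\big|.$$
The first two terms never increase with $t$. So $\Delta_t$ drops by at least $L$ when $D\cap N(X_t)$ goes from empty to nonempty.

Now suppose $D$ meets $N(X_{t+L})$. Either claim 1 applies at all times $t,\dots,t+L-1$, or the second part of claim 2 applies at one of them. In both cases $e_{t+L}\le e_t-L$. Summing over $t=0,L,\dots,(i-1)L$ and using (8) proves (a).

*Step 3: the lists.* For $P\subseteq R$ and $Y\subseteq V$, let
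$$f_P(Z)=L|N(Z)|+|Z\cap P|,\qquad \operatorname{rk}_Y(P)=\min_{Z\supseteq Y}f_P(Z).$$
Taking $Z=V$ shows that $\operatorname{rk}_Y(\emptyset)=0$. Adding an element to $P$ raises $\operatorname{rk}_Y(P)$ by zero or one. The submodularity of $|N(\cdot)|$ and an element-by-element count give
$$f_P(Z)+f_{P'}(Z')\ge f_{P\cup P'}(Z\cap Z')+f_{P\cap P'}(Z\cup Z').$$
So $\operatorname{rk}_Y$ is submodular, and is therefore the rank function of a matroid $\mathcal M_Y$ on $R$. If $Y\subseteq Y'$, then $\operatorname{rk}_Y\le\operatorname{rk}_{Y'}$, so sets independent in $\mathcal M_Y$ are independent in $\mathcal M_{Y'}$. The matroid $\mathcal M_K$ has rank $g$, and any independent set of size $q$ in it proves (d).

By (6), a basis $P_0$ of $\mathcal M_{X_\tau}$ has size $f(X_\tau)$. It contains $X_\tau\cap R$, because $f_{P_0}(X_\tau)\ge\operatorname{rk}_{X_\tau}(P_0)=f(X_\tau)$. For each $v\in B_i$, (5) lets us extend $P_0$ by $\operatorname{age}_\tau(v)$ elements to an independent set of $\mathcal M_{X_\tau\cup\{v\}}$. Let $A_i$ be the union of $P_0$ and these extensions. Then $|A_i|\le2^ig$ by (7), and
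$$f_{A_i}(Z)\ge f(X_\tau)+\operatorname{age}_\tau(v)\quad\text{if }v\in B_i\text{ and }Z\supseteq X_\tau\cup\{v\}.\tag{10}$$

A connected $C\supseteq K$ that misses $B_i$ lies inside $X_\tau$, which proves (b).

If instead $C$ meets $B_i$, then by connectivity it meets $N(X_t)$ for every $t\le\tau$. Apply Step 2 with $D=C$. Claim 1 and (8) give $f(C)\ge g+\tau+e_\tau$. Let $y=|C\cap(R-A_i)|$. Since $X_\tau\cap R\subseteq A_i$, we have $f_{A_i}(C\cup X_\tau)=f(C\cup X_\tau)-y$, so (10) gives $e_\tau\ge y$. Hence $f_{A_i}(C)=f(C)-y\ge g+\tau$, which is (c).

Finally, each absorption test and each rank evaluation minimizes a submodular function over the supersets of a given set. This takes polynomial time [9]. ∎

### 4.3 Refining the resolution

Order $V$ by first visits in a depth-first traversal of a fixed spanning tree. Given $A\subseteq V$ and an integer $\sigma\ge1$, cut $A$ into consecutive blocks of $\sigma$ nodes in this order, the last possibly shorter. The *$\sigma$-sample* of $A$ consists of the first node of each block. After querying it, let $\widehat A$ be the union of the blocks whose first node is a member.

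**LEMMA 4.** *If $|\delta(C)|\le c$, then $\widehat A$ and $A\cap C$ differ in at most $2c(\sigma-1)$ nodes. The sample contains at most $|A-C|/\sigma+2c+1$ non-members.*

PROOF. The traversal uses each tree edge twice, so it crosses $\delta(C)$ at most $2c$ times. Hence at most $2c$ blocks contain both members and non-members. Each of these causes at most $\sigma-1$ errors, and the other blocks cause none. A sampled non-member lies in a mixed block, in the last block, or in a block of $\sigma$ non-members. ∎

### 4.4 How much is a round worth?

**THEOREM 2.** *For all $c,m,r\ge1$ there is a deterministic $r$-round algorithm that, given $G$, $S$, $c$ and $m$, succeeds on every community with $|\delta(C)|\le c$ using*
$$m+O\big(rc^3(2^cm)^{1/r}\big)$$
*queries. It runs in time polynomial in $n,c,m,r$.*

*Conversely, for $c\ge2$ and $m\ge2c$ there is a tree with one seed on which any randomized $r$-round algorithm that succeeds with probability at least $1/2$ on each such community needs a budget of at least*
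$$m+\frac r6\Big(\frac{2^cm}{16}\Big)^{1/r}-r.$$

PROOF. Put $U=2^{c+2}m$ and $h=2+\lceil(\log_2U)/r\rceil$, so that $4U^{1/r}\le2^h\le8U^{1/r}$.

*The state.* Let $K$ be $S$ together with all members found so far. The algorithm never repeats a query, and it stops once $|K-S|\ge m$. It maintains a candidate set $H\subseteq V-S$ and a power of two $L\ge1$ such that
$$|H-C|\le L\qquad\text{and}\qquad|H\cap C|\ge m^*-L.\tag{11}$$
Initially $H=\emptyset$ and $m\le L<2m$.

At the start of each round, put $R=V-S-H$, define $f$ and $g$ as in §4.2, and let
$$d=\max\big(0,\lceil c+1-g/L\rceil\big).$$
If $d\ge1$, take $A_i$ and $B_i$ from Lemma 3 for $0\le i\le d$. If $d=0$, take $A_0$ from Lemma 3(d) with $q=(c+1)L$; no $B_i$ is needed. All these sets satisfy
$$|A_i|\le(c+1)2^iL,\qquad|B_i|\le(c+1)2^i.\tag{12}$$

Call $A_i$ *sufficient* if $|A_i\cap C|\ge\min(L,|C\cap R|)$. By Lemma 3(b), $A_i$ is sufficient whenever $C$ misses $B_i$. The set $A_d$ is always sufficient, by parts (b)–(d) and the inequalities $|N(C)|\le c$ and $g+dL\ge(c+1)L$. Also, (11) and $|H\cap C|+|C\cap R|=|C-S|$ imply
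$$|H\cap C|+\min(L,|C\cap R|)\ge m^*.\tag{13}$$
So the algorithm succeeds if it ever queries all of $H$ and a sufficient set.

*The batches.* Let $\sigma_i=\lceil2^{i-h}L/(4c)\rceil$. In each of the first $r-1$ rounds, query:

- $B_i$, for $0\le i\le\min(h,d-1)$;
- the $\sigma_i$-sample of $A_i$, for $0\le i\le\min(h,d)$;
- the $\sigma_0$-sample of $H$.

In round $r$, query $A_d$ and $H$.

We make one adjustment to avoid overshooting the quota. Let $m'=m-|K-S|$ at the start of the round. If the part of the batch drawn from $H$ (its sample, or all of $H$ in round $r$) has more than $m'+7c2^h$ unqueried nodes, keep only that many. We check below that the quota is then reached in this round.

*The update.* Suppose the algorithm has not stopped after one of the first $r-1$ rounds. We update the state so that (11) still holds and $L2^d$ shrinks by a factor of at least $2^{h-2}$. Primes denote the new values of $K,H,L,R,f,g,d$.

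*Case 1: $h<d$, and $C$ meets each of $B_0,\dots,B_h$.* Keep $H$ and $L$. Every superset of $K'$ meets these sets, so $g'\ge g+hL$ by Lemma 3(a). Thus $d'\le d-h$.

*Case 2: otherwise.* Let $i$ be the least index such that $i=d$ or $C$ misses $B_i$. Then $i\le\min(h,d)$, the answers determine $i$, and $A_i$ is sufficient. If $\sigma_i=1$, then all of $H\cup A_i$ has been queried, and we stop with success.

If $\sigma_i>1$, put $L'=2^{i-h}L$. This is a power of two with $4c<L'\le L$. Choose $A'\subseteq\widehat A_i$ of size $\min(L,|\widehat A_i|)$, and put $H'=\widehat H\cup A'$.

By Lemma 4, each of $\widehat H$ and $\widehat A_i$ has at most $2c(\sigma_i-1)\le L'/2$ errors. Hence $|H'-C|\le L'$, and
$$|\widehat H\cap C|\ge|H\cap C|-L'/2,\qquad|A'\cap C|\ge\min(L,|A_i\cap C|)-L'/2.$$
Adding these and using sufficiency and (13) restores (11).

It remains to see that progress survives the change of resolution. We have $R-R'\subseteq A'$, so $|R-R'|\le L$. For any $X\supseteq K'$,
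$$\frac{f'(X)}{L'}\ \ge\ |N(X)|+\frac{|X\cap R'|}{L}\ \ge\ \frac{f(X)}L-1\ \ge\ \frac gL+i-2.$$
The last step is Lemma 3(a), since $X$ meets $B_1,\dots,B_{i-1}$; for $i\le1$ it needs only $f(X)\ge g$. Thus $d'\le d-i+2$, and $L'2^{d'}\le2^{2-h}L2^d$.

*The number of queries.* Initially $L2^d\le U$. So if round $r$ is reached, it begins with
$$L2^d\le U\cdot U^{-(r-1)/r}\le2^h.$$

In every round, the part of the batch drawn from $H$ has at most $7c2^h$ non-members. In round $r$ this follows from (11) and $L\le 2^h$. In earlier rounds, Lemma 4 gives the bound $L/\sigma_0+2c+1\le7c2^h$. So whenever this part is shortened, it still contains $m'$ new members and the quota is reached. If round $r$ is reached and nothing is shortened, the algorithm succeeds by (13).

The rest of each batch has $O(c^32^h)$ nodes. Indeed, before round $r$ there are at most $c+2$ indices $i$, and by (12) each contributes at most $(c+1)2^h+4c(c+1)2^h+1$ nodes. In round $r$ we have $|A_d|\le(c+1)2^h$.

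Thus, for some $w=O(c^32^h)$, every round has at most $w$ negative answers and at most $m'+w$ queries. Taking $m'$ at the last round executed, the total is at most
$$(m-m')+(r-1)w+(m'+w)=m+rw.$$
This proves the upper bound.

*The lower bound.* Take a complete binary tree of height $c-2$, rooted at the seed. From each leaf hang two paths of $\ell=m-c+2$ nodes each. For a leaf $z$ and $0\le x\le\ell$, form a community from the root-to-$z$ path, the first $x$ nodes of the left hanging path at $z$, and the first $\ell-x$ nodes of the right one.

Each of these communities has at most $c$ outgoing edges and exactly $m$ non-seed nodes. There are $2^{c-2}(\ell+1)\ge2^cm/8$ of them. Order them by $z$ from left to right, and then by $x$. The communities containing any given node form an interval in this order.

Consider a deterministic algorithm with budget $m+w$. When it succeeds, it finds all of $C-S$ and receives at most $w$ negative answers. We bound the number of communities on which this can happen.

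Start with all the communities in one *cell*. In each round, split every cell at the ends of the intervals of the nodes queried on that cell. Inductively, each cell is an interval whose communities have all produced the same answers, and hence receive the same next batch.

When a cell is split, at most $2j+1$ of its pieces receive $j$ or fewer negative answers in that round. To see this, take the leftmost and rightmost such pieces. Each dividing point between them is either the left end of an interval that misses the leftmost piece, or the right end of an interval that misses the rightmost piece. There are at most $j$ points of each kind.

Sort the pieces by their number of negative answers in this round, and label them $0,1,-1,2,-2,\dots$. A piece labeled $\pm j$ then has at least $j$ negative answers. The labels from the $r$ rounds give distinct vectors in $\mathbb Z^r$ to the final cells.

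A final cell contains at most one community on which the algorithm succeeds, since the positive answers then list that community. Such a cell has a vector of $\ell_1$-norm at most $w$. So the number of successes is at most
$$2^r\binom{w+r}{r}\le\Big(\frac{6(w+r)}r\Big)^r.$$
For a randomized algorithm, some fixing of the coins succeeds on at least half of the communities, and so on at least $2^cm/16$. Solving for $w$ finishes the proof. ∎

**Consequences.** When $r\le(c+\log_2m)/4-1$, we have $(2^cm/16)^{1/r}\ge16$. The lower bound on the excess is then $\Omega\big(r(2^cm)^{1/r}\big)$, which gives the middle row of Table 1.

There is also a sharp threshold in the number of rounds. Fix $r\ge1$ and $\gamma\ge0$, and let $c=2+\lfloor\gamma\log_2m\rfloor$. As $m\to\infty$,
$$Q_r(c,m)-m=m^{(1+\gamma)/r+o(1)}.$$
So the ratio $m/Q_r(c,m)$ tends to one if $r>1+\gamma$, and to zero if $r<1+\gamma$. In this sense, each extra visit to the expert pays for $\log_2m$ edges of the cut.

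## 5. RELATED WORK

The model and the bound $m+c$ are due to Kloumann and Kleinberg [13]. Kloumann, Ugander and Kleinberg [14] later explained the success of PageRank in stochastic block models. Afshani *et al.* [1] and Dasarathy, Nowak and Zhu [5] used adaptive node queries to find an entire cut. In that problem every query counts as a cost, whereas here positive answers are the objective.

The closest technical work concerns fault tolerance. Baswana, Choudhary and Roditty [4] showed that $2^c$ incoming edges at a node suffice to preserve its reachability from a source under any $c$ edge failures. Razgon [15] proved a related bound on the union of important separators. Hoppenworth, Saranurak and Wang [11] used ideas from [4] to prove an anti-isolation lemma with bound $2^c$. Bansal *et al.* [3] extended [4] to flows, with a bound that is exponential only in the excess over the minimum cut.

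The coarse estimate $Q_1(c,m)\le2^cm$ can be derived from [4]: attach a sink to all unchosen non-seed nodes, choose its preserved in-neighbors, and repeat $m$ times. That list depends on $c$. Theorem 1 gives the exact value and attains it with one ranking for every $c$, by a different argument. The doubling in Lemma 3 follows the spirit of the iterated farthest cuts in [3, 4]. The ages make each doubling worth $L$ units of progress instead of one, and part (a) lets that progress be certified by queries. Binary trees are the usual extremal examples in this literature.

The balanced ranking is an integral, node-load relative of the $p$-norm flow diffusion of Fountoulakis, Wang and Yang [7], whose guarantee concerns conductance and assumes that the seeds overlap the target well. Flows with evenly spread loads are studied by Frank and Murota [8]. The construction of matroids from submodular functions goes back to Edmonds [6]. The depth-first order in Lemma 4 is the spine of Herbster, Lever and Pontil [10], and its use for sampling is close to Kleinberg's detection sets [12]. The count in our lower bound adapts the folklore egg-dropping argument to batches.

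## 6. CONCLUSION

For connected communities with small cuts, we have found the exact worst-case cost of expansion without feedback, and a parameter-free ranking that attains it. With $r$ rounds, the excess cost behaves like $r(2^cm)^{1/r}$ in the range of Table 1.

Several questions remain. The polynomial dependence on $c$ in Theorem 2 is not determined, and the bounds do not match when $r$ is much larger than $c+\log m$. The guarantees are worst-case and weaken quickly as $c$ grows, and we have not evaluated the balanced ranking on data. It would be interesting to know whether it has a fast local approximation, and whether it can be combined with PageRank so as to keep both the guarantee and PageRank's empirical accuracy.
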